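# The spectrum of the posterior similarity matrix in overfitted low-rank latent-cluster regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Kang summarize a Bayesian mixture of reduced-rank regressions through the leading eigenvectors of its posterior similarity matrix. We ask what the spectrum of this matrix looks like when the clusters overlap and the fitted model has too many components and too large a rank. We work with Gaussian, Bernoulli and negative binomial responses with known dispersions, a Dirichlet$(\alpha)$ prior on the weights, and the untruncated multiplicative gamma process prior on the coefficients. For every $\alpha$, the number of eigenvalues of order $n$ is the true number of clusters. When the predictors sufficiently outnumber the responses, there is an explicit threshold $a_*$ governing the rest of the spectrum. If $\alpha\le a_*-1$, all other eigenvalues are $O_P(\log n)$. If $\alpha>a_*-1$, a middle band appears, and we determine its exact order, its exact multiplicity and its limiting eigenspace. The band comes only from the clusters of smallest true rank, and its multiplicity depends on that rank and not on the fitted one. Surplus components are emptied exactly when $\alpha\le a_*$, so the spectral transition occurs one unit before the transition in the weights.

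## 1 Introduction

The posterior similarity matrix (PSM) records, for each pair of units, the posterior probability that they share a cluster. It does not depend on component labels, which makes it a standard summary of a Bayesian mixture. Huang and Kang [11] fit a $K$-component mixture of low-rank regressions to mixed outcomes and represent each unit by its coordinates in the top $K$ eigenvectors of the PSM.

Their analysis of this embedding takes $K$ to be the true number of clusters $K_0$. It also assumes that the true component of each observation almost surely has the largest weighted likelihood. The PSM is then compared with a block matrix of rank $K$. The second assumption cannot hold when $K_0\ge2$, because the components are mutually absolutely continuous. The first is seldom known to hold in practice. It is therefore natural to ask how many large eigenvalues the PSM has without these assumptions, and what their eigenvectors measure.

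The low-rank structure matters here. The prior draws coefficient matrices of the largest permitted rank. A true matrix of smaller rank is a singular point of the parameter space, so the usual theory of overfitted mixtures does not apply to it.

We obtain three results. First, the PSM has exactly $K_0$ eigenvalues of order $n$, even when the posterior splits a true cluster. Counting them estimates $K_0$ consistently from one overfitted run. Second, with enough predictors, we identify all remaining eigenvalues of order larger than $\log n$. They form a single band whose eigenvectors are the score functions of the lowest-rank clusters. Third, we find the exact order of the marginal likelihood and the threshold for emptying surplus components.

Section 2 reviews earlier work and Section 3 fixes the model. The results are in Section 4 and an example is in Section 5. Appendix A contains the proofs.

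## 2 Related Work

Fritsch and Ickstadt [8] construct point estimates of a partition from the PSM. Cabassi, Richardson and Kirk [4] observe that it is positive semidefinite and use it as a kernel. Large-sample results on Bayesian clustering include the convergence to an oracle procedure in [7] and Ascolani's bounds on the surplus clusters of a Dirichlet process mixture [2]. We know of no earlier result on the orders of the PSM eigenvalues in an overfitted mixture, even with regular components.

The closest work on overfitting is that of Rousseau and Mengersen [13]. For regular components of dimension $d$, they show that surplus components are emptied when $\alpha<d/2$ and tend to duplicate true ones when $\alpha>d/2$. Corresponding transitions of the marginal likelihood are described for binomial and multinomial mixtures in [15, 14], and the local geometry of split components is studied in [12]. Aoyagi and Watanabe [1] found the order of the marginal likelihood of a single reduced-rank regression with too large a rank. Theorem 4.3 treats the two kinds of overfitting together.

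Several tools are borrowed. The discrepancy $N$ in the appendix is adapted from Gassiat and van Handel [9] and from [13]. Lemma A.1 is a form of Chen's strong identifiability [5], which is studied for regression mixtures in [6]. The testing arguments are standard [10]. The new steps are the reduction of the PSM spectrum to posterior moments with *squared* weights, and the evaluation of those moments at a rank-deficient truth.

## 3 An Overfitted Low-Rank Model for Mixed Responses

### 3.1 Likelihood

An observation is $O=(X,Y)$, with $p$ predictors and $q$ responses. A component has parameter $\theta=(\mu,B)\in\mathbb R^q\times\mathbb R^{p\times q}$. Its $j$th *column* $(\mu_j,B_{\cdot j})$ defines the linear predictor $\eta_j(x)=\mu_j+x^\top B_{\cdot j}$. Let $\sigma$ be the logistic function. Given $X=x$, the responses are independent, and each is of one of three types:

- Gaussian with mean $\eta_j(x)$;
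- Bernoulli with mean $\sigma(\eta_j(x))$;
- negative binomial with size $\nu_j$, that is, with mass proportional to $\binom{y+\nu_j-1}{y}\sigma(\eta_j(x))^y$.

Write $f_\theta$ for the conditional density and $P_\theta$ for the law of $O$. The data $O_1,\dots,O_n$ are i.i.d. from the law $P_0$ with density
$$f_0=\sum_{k=1}^{K_0}\pi_kf_k,\qquad f_k=f_{\theta_{0k}},\qquad \pi_k>0.$$
We put $P_k=P_{\theta_{0k}}$. The fitted density is $f_G=\sum_{\ell=1}^Kw_\ell f_{\theta_\ell}$, where $G=(w_\ell,\theta_\ell)_{\ell\le K}$. The number of surplus components is $m=K-K_0\ge0$.

### 3.2 Priors and posterior

Under the prior $\Pi$, the weights are $\mathrm{Dir}(\alpha,\dots,\alpha)$. Independently, the $\theta_\ell$ are i.i.d. with the prior of [11]. Thus $\mu\sim\mathcal N(0,\sigma_\mu^2I)$ and, independently, $B=LR^\top$, where $L$ and $R$ have $r_{\max}$ columns. Given $\tau$, the entries of $L$ and $R$ are independent, and those in column $h$ are $\mathcal N(0,\tau_h^{-1})$. The precisions follow the multiplicative gamma process (MGP) [3]: $\tau_h=\zeta_0\zeta_1\cdots\zeta_h$ for independent gamma variables $\zeta_0,\zeta_1,\dots$.

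We write
$$\mathcal L_n(G)=\prod_{i=1}^n\frac{f_G(O_i)}{f_0(O_i)},\qquad D_n=\int\mathcal L_n\,d\Pi,$$
and use $\Pi_n$ and $\mathbb E_n$ for posterior probability and expectation.

### 3.3 The posterior similarity matrix

Let $Z_i$ be the fitted label of unit $i$, and let $\gamma_\ell=w_\ell f_{\theta_\ell}/f_G$. The PSM is $S_{ii'}=\Pi_n(Z_i=Z_{i'})$. The labels are independent given $G$ and the data, so
$$S_{ii}=1,\qquad S_{ii'}=\mathbb E_n\sum_\ell\gamma_\ell(O_i)\gamma_\ell(O_{i'})\quad(i\ne i').\tag{3.1}$$
Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_n$, and $\mathcal U_d$ denotes the span of its first $d$ eigenvectors.

## 4 Theoretical Properties

Everything except $n$ is fixed. We write $x_n\asymp_Py_n$ when both $x_n/y_n$ and $y_n/x_n$ are $O_P(1)$ under $P_0$.

### 4.1 Targets and metrics

**Dimensions.** For a rank $r$, define
$$d(r)=q+r(p+q-r),\qquad b(r)=(r_{\max}-r)(q-r),\qquad a(r)=\tfrac12d(r)+b(r).$$
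Let $r_k=\operatorname{rank}B_{0k}$, $r_*=\min_kr_k$ and $\mathcal K_*=\{k:r_k=r_*\}$. Put
$$a_*=a(r_*),\qquad K_1=K_0+|\mathcal K_*|\,d(r_*).$$

**The middle scale.** Define
$$\rho_n=\begin{cases}1,&\alpha<a_*-1,\\ \log n,&\alpha=a_*-1,\\ n^{(\alpha+1-a_*)/2},&a_*-1<\alpha<a_*,\\ \sqrt n/\log n,&\alpha=a_*,\\ \sqrt n,&\alpha>a_*.\end{cases}$$

**Eigenspace targets.** Let $T_k$ be the tangent space at $\theta_{0k}$ of the manifold $\{(\mu,B):\operatorname{rank}B=r_k\}$. It has dimension $d(r_k)$. Let $\gamma_{0k}=\pi_kf_k/f_0$ be the true membership probabilities. Define the following subspaces of $\mathbb R^n$:
$$E_0=\operatorname{span}\{(\gamma_{0k}(O_i))_{i\le n}:k\le K_0\},$$
$$E_1=E_0+\operatorname{span}\{(\gamma_{0k}(O_i)\langle z,\nabla\log f_k(O_i)\rangle)_{i\le n}:k\in\mathcal K_*,\ z\in T_k\}.$$
Derivatives are taken in $\theta$. The distance between two subspaces is the operator norm of the difference of their orthogonal projectors.

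### 4.2 Assumptions

**(A1) Design.** $X$ is bounded and has a Lebesgue density, and $p\ge q$.

**(A2) True components.** Each $r_k$ is at most $r_{\max}$. Any two true components differ in some Gaussian or count column. Every Bernoulli column of every $B_{0k}$ is nonzero.

**(A3) Dispersions.** The Gaussian variances and negative binomial sizes are known.

**(A4) Enough predictors.** Either $r_*=\min(q,r_{\max})$, or
$$p\ge q+(m+1)(r_{\max}-r_*)+2.$$

No lower bound on the separation of the clusters is imposed.

### 4.3 The leading eigenvalues

**Theorem 4.1 (Number of clusters).** *Assume (A1)–(A3). For every $K\ge K_0$ and $\alpha>0$,*
$$\lambda_1,\dots,\lambda_{K_0}\asymp_Pn,\qquad\lambda_{K_0+1}=O_P(\sqrt{n\log n}),$$
*and $\operatorname{dist}^2(\mathcal U_{K_0},E_0)=O_P(\sqrt{\log n/n})$. In particular, $\#\{i:\lambda_i>n^{3/4}\}=K_0$ with probability tending to one.*

An eigengap of order $n$ at the fitted $K$, which the variational argument of [11] assumes, is therefore present if and only if $K=K_0$.

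### 4.4 The middle band

**Theorem 4.2 (Spectrum of the overfitted PSM).** *Assume (A1)–(A4) and $K>K_0$.*

*(i) If $\alpha\le a_*-1$, then $\lambda_{K_0+1}=O_P(\log n)$.*

*(ii) If $\alpha>a_*-1$, then*
$$\lambda_{K_0+1},\dots,\lambda_{K_1}\asymp_P\rho_n,\qquad\lambda_{K_1+1}=O_P(\log n),$$
*and $\operatorname{dist}^2(\mathcal U_{K_1},E_1)=O_P(\log n/\rho_n)$.*

*In both cases, $\operatorname{dist}^2(\mathcal U_{K_0},E_0)=O_P((\rho_n+\log n)/n)$.*

The multiplicity $K_1-K_0$ depends on neither $K$ nor $r_{\max}$. When $K_0=1$, it equals $d(r_1)$, which is strictly increasing in $r_1$. In that case the eigenvalues in (ii) determine the true rank, although almost every posterior draw has rank $\min(q,r_{\max})$.

### 4.5 Marginal likelihood and surplus weight

Let $W$ be the sum of the $m$ smallest weights, and put $\kappa=K_0-1+\sum_k\{d(r_k)+b(r_k)\}$.

**Theorem 4.3 (Emptying threshold).** *Assume (A1)–(A4) and $K>K_0$. Then*
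$$D_n\asymp_Pn^{-\{\kappa+m\min(\alpha,a_*)\}/2}(\log n)^{m\mathbf 1\{\alpha=a_*\}}.$$
*Moreover, $\mathbb E_nW=O_P(\rho_n/\sqrt n)$, and this is the exact order when $\alpha>a_*-1$. Hence $\mathbb E_nW\to0$ in probability if and only if $\alpha\le a_*$.*

The following outline explains the exponents. Put $\varepsilon=n^{-1/2}$. A surplus component of weight $w>\varepsilon$ can move a distance $(\varepsilon/w)^{1/2}$ along $T_k$, because the main component can move the opposite way. In the $b(r_k)$ coordinates that increase the rank, it can typically move only $\varepsilon/w$. The reason is that low-rank perturbations with many rows rarely cancel. Together these restrictions cost a prior factor $(\varepsilon/w)^{a(r_k)}$, which gives the threshold $a_*$. The component adds about $\sqrt n\,w$ to the PSM in the score directions. This extra factor $w$ shifts the spectral threshold to $a_*-1$.

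**Remark 4.4 (The logarithm).** Suppose there are no count responses, and the prior on $\theta$ is conditioned on a compact set with the true parameters in its interior. For $\alpha\ne a_*-1$, each $\log n$ displayed in Theorem 4.2 can then be replaced by $1$.

**Remark 4.5 (Assumption (A4) cannot be dropped).** Take one Gaussian response, $p=3$, $r_{\max}=1$, $K_0=1$, $K=2$, $B_{01}=0$ and $\alpha=2$. Then $K_1=2$, but $\lambda_3$ is at least of order $n^{1/4}$.

Both remarks are proved in Section A.9.

## 5 Illustration: Forty Predictors and Three Responses

The simulations of [11] use $p=40$ and $q=3$. With $r_{\max}=2$ and one surplus component, (A4) holds, and the theorems give the following values. By (A2), the last row requires that no response be Bernoulli.

| Smallest true rank | Band appears for | Eigenvalues per lowest-rank cluster | Surplus weight vanishes for |
|---|---|---|---|
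| 2 | $\alpha>41.5$ | 85 | $\alpha\le42.5$ |
| 1 | $\alpha>23.5$ | 45 | $\alpha\le24.5$ |
| 0 | $\alpha>6.5$ | 3 | $\alpha\le7.5$ |

Half the nominal component dimension is $42.5$ in every row. Applying the regular rule of [13] would thus overstate the emptying threshold in the last two.

For $\alpha=1$, the spectrum drops directly from order $n$ to $O_P(\log n)$. When the band is present, the extra coordinate of the top-$K$ embedding lies asymptotically in $E_1\cap E_0^\perp$. It is then a regression score with the membership probabilities projected out.

## 6 Discussion and Conclusion

The leading eigenspace of the PSM survives overlap, surplus components and surplus rank, provided its dimension is read from the spectrum. Under (A4), the remaining large eigenvalues record the splitting of the lowest-rank clusters. They can grow polynomially even while the surplus weight tends to zero.

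The results have several limits. They concern the exact PSM, fixed dimensions and known dispersions. Assumption (A2) excludes purely binary responses when $K_0\ge2$. Below the band we give only upper bounds. When (A4) fails, Theorem 4.1 still applies, but Remark 4.5 shows that further large eigenvalues can appear, and we have not classified them.

## Appendix A. Proofs for Section 4

Constants $c,C>0$ do not depend on $n$ or $\varepsilon$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\varepsilon_n=n^{-1/2}$, and $x_n\gtrsim_Py_n$ for $y_n/x_n=O_P(1)$. Assumptions (A1)–(A3) hold throughout.

Fix $\delta\in(0,1]$ small enough that the closed $\delta$-balls around the $\theta_{0k}$ are disjoint, Lemma A.3 below applies, and
$$F=\max_k\sup_{|\theta-\theta_{0k}|\le\delta}\frac{f_\theta+|\nabla f_\theta|+|\nabla^2f_\theta|}{f_0}\in L^2(P_0).$$
The last condition can be met because $f_0\ge\pi_kf_k$, $X$ is bounded, and each derivative is $f_\theta$ times a polynomial in $y$. Gaussian and Bernoulli coordinates impose no restriction on $\delta$. For a count coordinate, it suffices that $\sigma(\eta_j)^2/\sigma(\eta_{0k,j})$ stay below a constant less than one.

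For a given $G$, let $I_k=\{\ell:|\theta_\ell-\theta_{0k}|\le\delta\}$, and let $I_0$ contain the remaining indices. For $\ell\in I_k$, put $\Delta_\ell=\theta_\ell-\theta_{0k}$. Define the bounded function
$$N(G)=\sum_{k=1}^{K_0}\Big(\Big|\sum_{I_k}w_\ell-\pi_k\Big|+\Big|\sum_{I_k}w_\ell\Delta_\ell\Big|+\sum_{I_k}w_\ell|\Delta_\ell|^2\Big)+\sum_{I_0}w_\ell.$$
Taylor's theorem shows that $f^{\rm near}=\sum_{\ell\notin I_0}w_\ell f_{\theta_\ell}$ satisfies
$$|f^{\rm near}-f_0|\le NFf_0.\tag{A.1}$$

### A.1 Step 0: Identifiability on the whole parameter space

Compactify the sample space by adding $\pm\infty$ to Gaussian coordinates and $\infty$ to count coordinates. Let $\mathcal Q$ be the weak closure of $\{P_\theta\}$, which is compact.

Along a subsequence of any parameter sequence, each column either converges or diverges in a limiting direction. In the second case, $\eta_j(x)\to\pm\infty$ for all $x$ off a hyperplane. By dominated convergence, every $Q\in\mathcal Q$ is therefore a law of the model form in which each $\eta_j$ is either affine or almost everywhere infinite.

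**Lemma A.1 (No second-order relation).** *Consider a finite relation*
$$\sum_k(\beta_kP_k+\nabla P_k[z_k])+\sum_\ell c_\ell\nabla^2P_{k(\ell)}[u_\ell,u_\ell]+\sum_\ell c'_\ell Q_\ell=0,\tag{A.2}$$
*with $c_\ell,c_\ell'\ge0$, $|u_\ell|=1$ and $Q_\ell\in\mathcal Q\setminus\{P_1,\dots,P_{K_0}\}$. Then all $\beta_k,z_k,c_\ell,c'_\ell$ vanish.*

*Proof.* Discard the terms whose coefficient $c_\ell$ or $c'_\ell$ is zero. Mass at infinite responses cannot cancel. So in each remaining $Q_\ell$, the Gaussian predictors are affine, and each count predictor is affine or almost everywhere $-\infty$.

Group the terms of (A.2) by their non-Bernoulli predictors. By (A2), each group contains at most one true component. For almost every $x$, (A.2) holds conditionally on $X=x$, and different groups have different vectors of predictor values.

Fix such an $x$ and the Bernoulli responses, and divide by the factor of the density that is free of $\theta$. Each term becomes a polynomial times factors $e^{\eta_jy_j/\sigma_j^2}$ and $\sigma(\eta_j)^{y_j}$. Here $\sigma_j^2$ is the Gaussian variance, and $0^0=1$. Such functions are generalized joint eigenvectors of the derivatives in the Gaussian responses and the forward shifts in the counts. Different groups have different joint eigenvalues, so each group sums to zero. By positivity, there is no group without a true component.

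Consider the group of $P_k$, and divide out its common non-Bernoulli density. For a direction $u$, let $u_j(x)$ be the affine function defined by its $j$th column. The part of degree two in the non-Bernoulli responses is a positive multiple of
$$\sum_\ell c_\ell\Big(\sum_{j\text{ non-Bernoulli}}u_{\ell j}(x)\,\omega_j\,y_j\Big)^2,$$
where $\omega_j>0$ is the coefficient of $y_j$ in the score for $\eta_j$. So the non-Bernoulli columns of each $u_\ell$ vanish. The part of degree one then gives the same conclusion for $z_k$.

Next fix a Bernoulli coordinate $j$. Let $\eta$ and $\eta_\ell$ be its predictors under $P_k$ and $Q_\ell$. Integrating $y_j-\sigma(\eta)$ against the group gives, for almost every $x$,
$$z_{kj}(x)\sigma'(\eta)+\sum_\ell c_\ell u_{\ell j}(x)^2\sigma''(\eta)+\sum_\ell c_\ell'\{\sigma(\eta_\ell)-\sigma(\eta)\}=0.$$
On some set of positive measure, all the terms $\sigma(\eta_\ell)$ with infinite $\eta_\ell$ are constant. Replace them by these constants. The resulting identity is analytic, so it holds on $\mathbb R^p$.

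By (A2), $\mathbb R^p$ is covered by lines that can be parametrized by $t=\eta$. Continue the identity to complex $t$ on such a line. The functions $\sigma(\eta_\ell)$ have at most simple poles. In contrast, $\sigma''$ and $\sigma'$ have infinitely many poles of orders three and two. Their polynomial coefficients must therefore vanish, which gives $u_{\ell j}=0$ and $z_{kj}=0$. We are left with
$$\sum_\ell c'_\ell\sigma(\eta_\ell)=\Big(\sum_\ell c'_\ell\Big)\sigma(t).$$

The limits as $t\to\pm\infty$ exclude constant terms. The decay as $t\to-\infty$ shows that each $\eta_\ell$ has slope at least one in $t$. At $t=i\pi$, the residue of $\sigma(t)$ is one, and that of $\sigma(\eta_\ell)$ is either zero or the reciprocal of the slope. Hence every $\eta_\ell$ has slope one and gives a pole at $i\pi$. It follows that $\eta_\ell=t$.

Thus any remaining $u_\ell$ is zero and any remaining $Q_\ell$ equals $P_k$. Both are excluded by hypothesis, so no such terms remain. We have also shown $z_k=0$, and then $\beta_k=0$. ∎

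**Lemma A.2 (Finitely many statistics control $N$).** *There is a finite vector $\chi$ of functions bounded by one such that $|P_G\chi-P_0\chi|_\infty\ge cN(G)$ for all $G$.*

*Proof.* Take a dense sequence $(\chi_i)$ in the unit ball of continuous functions on the compactified space. If no initial segment works, there is a sequence of $G$ along which $(P_G-P_0)\chi_i/N\to0$ for every $i$. Write
$$\frac{P_G-P_0}{N}=\sum_k\Big(\beta_kP_k+\nabla P_k[z_k]+\sum_{I_k}c_\ell\frac{P_{\theta_\ell}-P_k-\nabla P_k[\Delta_\ell]}{|\Delta_\ell|^2}\Big)+\sum_{I_0}c_\ell P_{\theta_\ell},$$
omitting terms with $\Delta_\ell=0$. By the definition of $N$, we have $c_\ell\ge0$ and $\sum_k(|\beta_k|+|z_k|)+\sum_\ell c_\ell=1$.

Pass to a subsequence on which the index sets are constant and the coefficients, $\Delta_\ell$, $\Delta_\ell/|\Delta_\ell|$ and $P_{\theta_\ell}$ all converge. If $\Delta_\ell\to0$, the quotient tends to $\frac12\nabla^2P_k[u_\ell,u_\ell]$ for a unit vector $u_\ell$. Otherwise it tends to a positive multiple of a component that is not a true one, minus a combination of $P_k$ and $\nabla P_k$. For $\ell\in I_0$, the limit of $P_{\theta_\ell}$ is not a true component either.

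The limit annihilates every $\chi_i$, so it is a relation of the form (A.2). By Lemma A.1 all $c_\ell$ tend to zero, and then so do all $\beta_k$ and $z_k$. This contradicts the normalization. ∎

### A.2 Step 1: The MGP prior near a matrix of lower rank

Fix $k$, and put $r=r_k$, $s=r_{\max}-r$, $p'=p-r$ and $q'=q-r$. Express $B$ in the singular bases of $B_{0k}$, which does not change its prior. Split it into blocks, with $B_{11}$ of size $r\times r$. The component of $\Delta=\theta-\theta_{0k}$ in $T_k$ is
$$t=(\mu-\mu_{0k},\ B_{11}-B_{0k,11},\ B_{12},\ B_{21}),$$
and the orthogonal component is $\Delta^\perp=B_{22}$.

**Lemma A.3 (Local form of the prior).** *For small $\delta$, on the event $|t|\le\delta$,*
$$\Delta^\perp=B_{21}B_{11}^{-1}B_{12}+\Lambda\Psi^\top,\qquad\Lambda\in\mathbb R^{p'\times s},\quad\Psi\in\mathbb R^{q'\times s}.$$
*On this event, $(t,\Lambda,\Psi)$ has a Lebesgue density that is at most $Ce^{-|\Lambda|^2/4}$ and is bounded away from zero on bounded sets.*

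The first term is $O(|t|^2)$, and $\Psi$ has $b(r)$ entries. Empty blocks are omitted.

*Proof.* Rescale the columns so that $L$ is standard Gaussian and column $h$ of $R$ has variance $\tau_h^{-2}$. Split $R$ into its first $r$ rows $R_1$ and the remaining rows $R_2$. Let the columns of $V$ be an orthonormal basis of $\ker R_1$, and write $R_2=M^\top R_1+\Psi V^\top$. With $B_1=LR_1^\top$,
$$B=[\,B_1,\ \ B_1M+LV\Psi^\top\,].$$
The matrix $LV$ is standard Gaussian and independent of $(B_1,M,\Psi)$.

Condition on $(\tau,R_1)$ and put $\Sigma=R_1R_1^\top$. The rows of $B_1$ are independent $\mathcal N(0,\Sigma)$ vectors. The map $(M,\Psi)\mapsto R_2$ has Jacobian $(\det\Sigma)^{q'/2}$. For small $\delta$, the block $B_{11}$ is uniformly invertible. The conditional density of $(B_1,M,\Psi)$ is then at most
$$C\Big(\prod_h\tau_h\Big)^{q'}(\det\Sigma)^{-(p-q')/2}e^{-c\operatorname{tr}\Sigma^{-1}}\le C\Big(\prod_h\tau_h\Big)^{q'}.$$
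Gamma variables have all positive moments, so the unconditional density is bounded on this region. As a mixture of positive continuous densities, it is also bounded away from zero on compact sets.

Split $LV$ into $\Lambda_1$, with $r$ rows, and $\Lambda_2$. Then $B_{12}=B_{11}M+\Lambda_1\Psi^\top$, and the claimed identity holds with $\Lambda=\Lambda_2-B_{21}B_{11}^{-1}\Lambda_1$. The change of variables $(M,\Lambda_2)\mapsto(B_{12},\Lambda)$ has Jacobian $|\det B_{11}|^{q'}\asymp1$.

Take $\delta$ small enough that $|B_{21}B_{11}^{-1}|\le1$. Integrating the Gaussian factors over $\Lambda_1$ gives a Gaussian density in $\Lambda$ with covariance between $I$ and $2I$. This proves the upper bound. Restricting the integral to $|\Lambda_1|\le1$ proves the lower bound. The independent Gaussian factor for $\mu$ affects only the constants. ∎

### A.3 Step 2: Prior volumes

For $\beta>0$ and small $\varepsilon$, define
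$$J_\beta=\int_0^1w^{\beta-1}(1\wedge\varepsilon/w)^{a_*}\,dw\asymp\varepsilon^{\min(\beta,a_*)}\{\log(1/\varepsilon)\}^{\mathbf 1\{\beta=a_*\}}.$$
Put $v(\varepsilon)=\varepsilon^\kappa J_\alpha^m$ and, for $m\ge1$, $v_1(\varepsilon)=\varepsilon^\kappa J_\alpha^{m-1}J_{\alpha+1}$. Then
$$\varepsilon v\le Cv_1,\qquad v_1(\varepsilon_n)/v(\varepsilon_n)\asymp\rho_n/\sqrt n.\tag{A.3}$$

For the lower bounds, fix $k\in\mathcal K_*$ and a small constant $c_0$. Place component $k'$ near $\theta_{0k'}$ for each $k'\le K_0$, and call it the *leader* of that cluster. Place all surplus components near $\theta_{0k}$. In the coordinates of Lemma A.3, let $\nu$ be the law obtained by making the following draws in order, with independent randomness.

1. Draw each surplus weight from the density proportional to $w^{\alpha-1}(1\wedge\varepsilon/w)^{a_*}$ on $(0,c_0]$.
2. Draw the leader weights uniformly subject to $|\sum_{I_{k'}}w_\ell-\pi_{k'}|\le c_0\varepsilon$ for $k'<K_0$.
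3. Draw each $\Lambda_\ell$ uniformly from the unit ball, and each $\Psi_\ell$ uniformly from the ball of radius $c_0(1\wedge\varepsilon/w_\ell)$.
4. Draw each surplus $t_\ell$ uniformly from the ball of radius $c_0(1\wedge\varepsilon/w_\ell)^{1/2}$.
5. For each $k'$, draw $\sum_{I_{k'}}w_\ell t_\ell$ uniformly from the ball of radius $c_0\varepsilon$. This determines $t_{k'}$.

For $m\ge1$, define $\nu'$ in the same way, except that $w_K$ is uniform on $[c_0/2,c_0]$.

**Lemma A.4 (Lower volumes).** *For small $c_0$ and $\varepsilon$, both laws are supported on $\{N\le\varepsilon,\ I_0=\emptyset\}$. As measures, $\Pi\ge c\,v(\varepsilon)\nu$. If $m\ge1$ and $\alpha>a_*-1$, then also $\Pi\ge c\,v_1(\varepsilon)\nu'$.*

*Proof.* Leader weights are bounded below, and leaders have $|t_\ell|\le Cc_0\sqrt\varepsilon$. By Lemma A.3, every component therefore satisfies
$$w_\ell|t_\ell|^2+w_\ell|\Delta_\ell^\perp|\le Cc_0\varepsilon,\qquad|\Delta_\ell|\le Cc_0.$$
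Hence $N\le Cc_0\varepsilon$, which gives the support claim.

The two shrinking balls of a surplus component have joint volume of order $(1\wedge\varepsilon/w)^{a_*}$. This cancels the same factor in the first draw. The leader variables range over a volume of order $\varepsilon^\kappa$. So $\nu$ has density at most $Cv^{-1}\prod_{\ell>K_0}w_\ell^{\alpha-1}$. On its support, the prior density is at least $c\prod_{\ell>K_0}w_\ell^{\alpha-1}$.

For $\nu'$, one factor $J_\alpha$ is replaced by $\varepsilon^{a_*}$. This is of order $J_{\alpha+1}$ when $\alpha>a_*-1$. ∎

For the upper bounds, define
$$U_0=\sum_{k=1}^{K_0}\sum_{I_k}w_\ell^2|\Delta_\ell|^2,\qquad U_1=\sum_{k\in\mathcal K_*}\sum_{I_k}w_\ell^2|\Delta^\perp_\ell|^2+\sum_{k:\,r_k>r_*}\sum_{I_k}w_\ell^2|\Delta_\ell|^2.$$

**Lemma A.5 (Upper volumes).** *Assume (A4) and $m\ge1$. For small $\varepsilon$, the prior integrals of $1$, $W$, $U_0$ and $U_1$ over $\{N\le\varepsilon\}$ are at most $Cv$, $Cv_1$, $C\varepsilon v_1$ and $C\varepsilon^2v$, respectively.*

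*Proof.* Direct calculation gives $a(r+1)-a(r)=(p-q+1)/2-(r_{\max}-r)$. So (A4) implies
$$a(r_k)\ge a_*+1\quad\text{whenever }r_k>r_*.\tag{A.4}$$
On $\{N\le\varepsilon\}$, the heaviest member of $I_k$ has weight at least $\pi_k/(2K)$. Call it the leader. There are finitely many choices of index sets and leaders, so we fix one. There are $m$ nonleaders.

*One cluster, given the weights.* Members of $I_k$ with $w_\ell\le\varepsilon$ contribute $O(\varepsilon)$ to $\sum w_\ell\Delta_\ell$ and $O(\varepsilon^2)$ to $U_1$. We integrate them out, bounding their probability by one. Let $I$ be the set of other members. By Lemma A.3,
$$|t_\ell|\le(\varepsilon/w_\ell)^{1/2},\qquad\Big|\sum_Iw_\ell t_\ell\Big|\le C\varepsilon,\qquad\Big|\sum_Iw_\ell\Lambda_\ell\Psi_\ell^\top\Big|\le C\varepsilon.$$
Integrate over the leader first. The admissible $t_\ell$ have volume at most $C\varepsilon^{d(r_k)}\prod(\varepsilon/w_\ell)^{d(r_k)/2}$, where the product is over the nonleaders in $I$.

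Suppose $b(r_k)>0$. Place the $\Lambda_\ell$, $\ell\in I$, side by side to form a $p'\times u$ matrix $H$, with $u=|I|s\le(m+1)s$. The last constraint reads $|H\Phi|\le C\varepsilon$, where $\Phi$ stacks the matrices $w_\ell\Psi_\ell^\top$. Given $H$, the admissible $\Psi_\ell$ therefore have volume
$$C\det(H^\top H)^{-q'/2}\prod_I(\varepsilon/w_\ell)^{b(r_k)}.$$
The squared condition number of $H$ is at most $|H|^{2u}/\det(H^\top H)$. On the same set, it follows that
$$w_\ell^2|\Delta_\ell^\perp|^2\le C\varepsilon^2\{1+|H|^{2u}/\det(H^\top H)\}.$$

By Lemma A.3, it remains to integrate against a Gaussian density for $H$. By Bartlett's decomposition, $\det(H^\top H)$ is then a constant times a product of independent chi-square variables with $p',\dots,p'-u+1$ degrees of freedom. Assumption (A4) gives $p'-u+1\ge q'+3$. By Hölder's inequality, both $\det(H^\top H)^{-q'/2}$ and $|H|^{2u}\det(H^\top H)^{-(q'+2)/2}$ are integrable.

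If $b(r_k)=0$, this step is absent, and $w_\ell|\Delta_\ell^\perp|\le C\varepsilon$ holds directly. In either case, the conditional probability for cluster $k$ is at most
$$C\varepsilon^{d(r_k)+b(r_k)}\prod_{\text{nonleaders in }I_k}(1\wedge\varepsilon/w_\ell)^{a(r_k)}.\tag{A.5}$$
Inserting $\sum_{I_k}w_\ell^2|\Delta_\ell^\perp|^2$ in the integral multiplies this bound by $C\varepsilon^2$.

*The weights.* The Dirichlet factors of the leaders are bounded. Given the nonleader weights, the $K_0-1$ free leader weights lie in intervals of length $2\varepsilon$. Each nonleader contributes at most $J_\alpha$, by (A.4) and (A.5), or because $w_\ell\le\varepsilon$ for $\ell\in I_0$. This proves the bound $Cv$. It also bounds the integral of the first sum in $U_1$ by $C\varepsilon^2v$.

An extra factor $w_\ell$ for a nonleader changes one $J_\alpha$ to $J_{\alpha+1}$. Since $W$ is at most the total nonleader weight, the bound for $W$ follows.

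On $\{N\le\varepsilon\}$ we have $w_\ell^2|\Delta_\ell|^2\le\varepsilon w_\ell$. Using $|\sum_{I_k}w_\ell\Delta_\ell|\le\varepsilon$ to handle the leader gives
$$\sum_{I_k}w_\ell^2|\Delta_\ell|^2\le C\varepsilon^2+C\varepsilon\sum_{\text{nonleaders in }I_k}w_\ell.$$
Together with (A.3), this proves the bound for $U_0$. If $r_k>r_*$, then (A.4) gives
$$w(1\wedge\varepsilon/w)^{a(r_k)}\le\varepsilon(1\wedge\varepsilon/w)^{a_*}.$$
So the second sum in $U_1$ also has integral at most $C\varepsilon^2v$. ∎

### A.4 Step 3: From prior volumes to posterior moments

Let $h(G)=\|\sqrt{f_G}-\sqrt{f_0}\|_2$, where the norm integrates over the responses and the law of $X$.

**Lemma A.6 (Posterior bounds).**

*(a) Let $\nu_n$ be nonrandom probability measures on $\{N\le\varepsilon_n,\ I_0=\emptyset\}$. There is $M_n=O_P(1)$ such that $\nu_n(\mathcal L_n\ge e^{-M_n})\ge3/4$ with probability tending to one. Consequently $D_n\gtrsim_Pv(\varepsilon_n)$.*

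*(b) For some constant $M$, $\Pi_n(h^2>M\log n/n)=O_P(1/n)$. Consequently $\mathbb E_nN^2=O_P(\log n/n)$.*

*(c) If (A4) holds and $m\ge1$, then $D_n=O_P(v(\varepsilon_n))$, and*
$$\mathbb E_nW=O_P(\rho_n/\sqrt n),\qquad\mathbb E_nU_0=O_P(\rho_n/n),\qquad\mathbb E_n(U_1+N^2)=O_P(1/n).$$

*Proof.* (a) The variables $u_i=f_G(O_i)/f_0(O_i)-1$ have mean zero, and $|u_i|\le F(O_i)/\sqrt n$ by (A.1). So $|\sum_i(u_i-u_i^2)|$ has bounded expectation, uniformly in $G$. Thus
$$M_n=4\int\Big|\sum_i(u_i-u_i^2)\Big|\,d\nu_n=O_P(1).$$
Since $F\in L^2(P_0)$, we have $\max_iF(O_i)\le\sqrt n/2$ with probability tending to one. On that event, $\log\mathcal L_n\ge\sum_i(u_i-u_i^2)$. Markov's inequality under $\nu_n$ gives the first claim, and Lemma A.4 gives the second.

(b) We use the Le Cam–Birgé testing theorem [10, Appendix D]. For a density $f_1$ at Hellinger distance $h_1$ from $f_0$, there is a test of $f_0$ against the ball of radius $h_1/2$ around $f_1$ with both errors at most $e^{-cnh_1^2}$.

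The prior has a finite moment of $|\theta|$ of some positive order. So the set $\{\max_\ell|\theta_\ell|\le n^A\}$ has prior complement at most $Cn^{-cA}$. The Fisher information in $\eta$ is bounded for all three families, so $\theta\mapsto f_\theta$ is globally Lipschitz in $L^1$. The set can therefore be covered by $n^{C_A}$ Hellinger balls of radius $\varepsilon_n$.

Let $\phi_n$ be the maximum of the tests for those balls that meet $\{h^2>M\log n/n\}$. Fubini's theorem gives
$$P_0^n\phi_n+P_0^n\Big[(1-\phi_n)\int_{h^2>M\log n/n}\mathcal L_n\,d\Pi\Big]\le2n^{C_A-cM}+Cn^{-cA}.$$
By (a), $D_n\gtrsim_Pn^{-C}$. Choosing first $A$ and then $M$ large proves the first claim. The second follows because $N$ is bounded and, by Lemma A.2, $N\le Ch$.

(c) Let $\Omega_n$ be the event that the sample mean of $\chi$ is within $A\varepsilon_n$ of $P_0\chi$ in every coordinate. Then $P_0^n(\Omega_n)\ge1-C/A^2$. Lemma A.2 and Hoeffding's inequality give $P_G^n(\Omega_n)\le C_Ae^{-cnN^2}$. For nonrandom $\varphi\ge0$,
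$$P_0^n\Big[\mathbf 1_{\Omega_n}\int\varphi\mathcal L_n\,d\Pi\Big]\le C_A\int\varphi\,e^{-cnN^2}d\Pi.$$
Take $\varphi=1$, $W$, $U_0$ or $U_1+N^2$. Split the right side into $\{N\le\varepsilon_n\}$ and the shells $\{2^{i-1}\varepsilon_n<N\le2^i\varepsilon_n\}$. The bounds from Lemma A.5 grow by at most a factor $C2^{Ci}$, while the exponential is at most $e^{-c4^i}$. The region where $N$ exceeds a fixed constant contributes $O(e^{-cn})$.

Since $A$ is arbitrary, $\int\varphi\mathcal L_n\,d\Pi$ is $O_P$ of the corresponding volume bound at $\varepsilon_n$. Divide by $D_n$, and use (a) and (A.3). ∎

### A.5 Step 4: Reduction of the PSM to a fixed dimension

Let $\mathbf A$ be the matrix whose $i$th row is $(f_k/f_0,\ \nabla f_k/f_0)_{k\le K_0}$ evaluated at $O_i$. These functions are square integrable, and they are linearly independent by Lemma A.1. So $\mathbf A^\top\mathbf A/n$ converges to a positive definite matrix. For $\xi=(\beta_k,z_k)_{k\le K_0}$, define the seminorm
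$$\|\xi\|_n^2=\mathbb E_n\sum_{k=1}^{K_0}\sum_{I_k}w_\ell^2(\beta_k+\langle z_k,\Delta_\ell\rangle)^2.$$

**Lemma A.7 (Linearization).**
$$\sup_{|y|=1}\Big|\sqrt{y^\top Sy}-\|\mathbf A^\top y\|_n\Big|=O_P(\sqrt{\log n}).$$

*Proof.* Put $\tilde\gamma_\ell=w_\ell(f_k+\langle\Delta_\ell,\nabla f_k\rangle)/f_0$ for $\ell\in I_k$, and $\tilde\gamma_\ell=0$ for $\ell\in I_0$. For unit $y$, (3.1) shows that $y^\top Sy$ exceeds
$$\mathbb E_n\sum_\ell\Big(\sum_iy_i\gamma_\ell(O_i)\Big)^2$$
by a number in $[0,1]$. Replacing $\gamma_\ell$ by $\tilde\gamma_\ell$ in this expression gives $\|\mathbf A^\top y\|_n^2$. By the triangle and Cauchy–Schwarz inequalities, it suffices to prove
$$\mathbb E_n\sum_{i,\ell}(\gamma_\ell-\tilde\gamma_\ell)^2(O_i)=O_P(\log n).\tag{A.6}$$

Let $g=\sum_{I_0}\gamma_\ell=1-f^{\rm near}/f_G$. For $\ell\in I_k$, compare in turn the four functions
$$\gamma_\ell,\qquad w_\ell f_{\theta_\ell}/f^{\rm near},\qquad w_\ell f_{\theta_\ell}/f_0,\qquad\tilde\gamma_\ell.$$
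The second is at most one. By (A.1) and Taylor's theorem, the successive differences are at most $g$, $NF$ and $NF$. Thus, for every $\ell$, including those in $I_0$,
$$|\gamma_\ell-\tilde\gamma_\ell|\le g+2NF.\tag{A.7}$$
By Lemma A.6(b), $\mathbb E_nN^2\cdot\sum_iF(O_i)^2=O_P(\log n)$.

It remains to treat $g$. We have $g\sqrt{f_G}\le2(\sqrt{f_G}-\sqrt{f^{\rm near}})$, so (A.1) gives
$$P_Gg^2\le8h^2+8N^2P_0F^2\le Ch^2.$$
Suppose $h^2\le M\log n/n$. Since $0\le g\le1$, the exponential Markov inequality gives
$$P_G^n\Big(\sum_ig(O_i)^2>M'\log n\Big)\le n^{CM-M'}.$$
By Fubini's theorem, the integral of $\mathcal L_n$ over all $G$ satisfying both $h^2\le M\log n/n$ and $\sum_ig(O_i)^2>M'\log n$ has expectation at most $n^{CM-M'}$. For large $M'$, parts (a) and (b) of Lemma A.6 yield
$$\Pi_n\Big(\sum_ig(O_i)^2>M'\log n\Big)=O_P(1/n).$$
The sum never exceeds $n$, so its posterior mean is $O_P(\log n)$. This proves (A.6). ∎

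**Lemma A.8 (Transfer to eigenvalues).** *Let $V$ be a fixed $d$-dimensional subspace of the vectors $\xi$, and let $x_n$ be a positive sequence.*

*(a) If $\|\xi\|_n^2\gtrsim_Px_n|\xi|^2$ uniformly on $V$ and $nx_n/\log n\to\infty$, then $\lambda_d\gtrsim_Pnx_n$.*

*(b) If $\|\xi\|_n^2=O_P(x_n)|\xi|^2$ uniformly on $V^\perp$, then both $\lambda_{d+1}$ and $\lambda_d\operatorname{dist}^2(\mathcal U_d,\mathbf AV)$ are $O_P(nx_n+\log n)$.*

*Proof.* (a) The vectors $y=\mathbf A(\mathbf A^\top\mathbf A)^{-1}\xi$, $\xi\in V$, form a $d$-dimensional space. With probability tending to one, they satisfy $\mathbf A^\top y=\xi$ and $|y|^2\le C|\xi|^2/n$. Apply Lemma A.7 and the Courant–Fischer theorem.

(b) If $y\perp\mathbf AV$ and $|y|=1$, then $\mathbf A^\top y\in V^\perp$ and $|\mathbf A^\top y|^2=O_P(n)$. So $y^\top Sy=O_P(nx_n+\log n)$ uniformly over such $y$. Courant–Fischer bounds $\lambda_{d+1}$. Since $S$ is positive semidefinite, $\lambda_d|\operatorname{proj}_{\mathcal U_d}y|^2\le y^\top Sy$. The two subspaces have equal dimension, so the supremum of $|\operatorname{proj}_{\mathcal U_d}y|$ over these $y$ is their distance. ∎

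Let $V_0$ consist of the $\xi$ with all $z_k=0$. Let $V_1$ consist of the $\xi$ with $z_k\in T_k$ for $k\in\mathcal K_*$ and $z_k=0$ otherwise. For $e=0,1$, we have $\dim V_e=K_e$ and $\mathbf AV_e=E_e$. By Cauchy–Schwarz,
$$\|\xi\|_n^2\le\mathbb E_nU_e\cdot|\xi|^2\qquad(\xi\perp V_e).\tag{A.8}$$
The sum $\sum_{I_k}w_\ell(\beta_k+\langle z_k,\Delta_\ell\rangle)$ is within $N|\xi|$ of $\pi_k\beta_k$. Cauchy–Schwarz and Lemma A.6(b) therefore give, uniformly in all $\xi$,
$$\|\xi\|_n^2\ge c\sum_k\beta_k^2-O_P(\log n/n)|\xi|^2.\tag{A.9}$$

### A.6 Proof of Theorem 4.1: number of clusters

By (A.9), Lemma A.8(a) applies to $V_0$ with $x_n=1$. Hence $\lambda_{K_0}\gtrsim_Pn$, while $\lambda_1\le\operatorname{tr}S=n$.

Since $U_0\le N$, Lemma A.6(b) gives $\mathbb E_nU_0=O_P(\sqrt{\log n/n})$. The remaining claims follow from (A.8) and Lemma A.8(b). ∎

### A.7 Proof of Theorem 4.2: the middle band

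Combine (A.8), Lemma A.6(c) and Lemma A.8(b). For $V_0$, this gives $\lambda_{K_0+1}=O_P(\rho_n+\log n)$ and, with Theorem 4.1, the stated bound for $\mathcal U_{K_0}$. Part (i) follows. For $V_1$, it gives
$$\lambda_{K_1+1}=O_P(\log n),\qquad\lambda_{K_1}\operatorname{dist}^2(\mathcal U_{K_1},E_1)=O_P(\log n).$$
It remains to show that $\lambda_{K_1}\gtrsim_P\rho_n$ when $\alpha>a_*-1$.

Fix $k\in\mathcal K_*$, and take the corresponding law $\nu'$ with $\varepsilon=\varepsilon_n$. Under $\nu'$, components $k$ and $K$ both belong to $I_k$ and have weights bounded below. So for $z\in T_k$ and any real $\beta$,
$$\sum_{I_k}w_\ell^2(\beta+\langle z,\Delta_\ell\rangle)^2\ge c\langle z,t_K-t_k\rangle^2.$$
Given all other draws, $t_K-t_k$ equals $(1+w_K/w_k)t_K$ plus a constant. The vector $t_K$ is uniform on a ball of radius of order $\sqrt{\varepsilon_n}$. Hence, for some $c>0$ and every $z\in T_k$,
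$$\nu'\big(\langle z,t_K-t_k\rangle^2\ge c\,\varepsilon_n|z|^2\big)\ge\tfrac12.$$

The event $\{\mathcal L_n\ge e^{-M_n}\}$ of Lemma A.6(a) does not depend on $z$. With probability tending to one, it meets each of the events above in a set of $\nu'$-probability at least $1/4$. Apply Lemma A.4 and sum over $k\in\mathcal K_*$. Uniformly on $V_1$,
$$\|\xi\|_n^2\ge\frac{c\,e^{-M_n}\varepsilon_nv_1(\varepsilon_n)}{D_n}\sum_k|z_k|^2\gtrsim_P\frac{\rho_n}{n}\sum_k|z_k|^2.$$
The last step uses Lemma A.6(c) and (A.3).

Average this inequality with (A.9). Since $\rho_n/\log n\to\infty$, we obtain $\|\xi\|_n^2\gtrsim_P(\rho_n/n)|\xi|^2$ uniformly on $V_1$. Lemma A.8(a) completes the proof. ∎

### A.8 Proof of Theorem 4.3: emptying threshold

Parts (a) and (c) of Lemma A.6 give $D_n\asymp_Pv(\varepsilon_n)$ and the upper bound on $\mathbb E_nW$.

Under $\nu'$, at least $K_0+1$ weights are bounded below, so $W\ge c$. For $\alpha>a_*-1$, Lemmas A.4 and A.6(a) then give
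$$\mathbb E_nW\gtrsim_Pv_1(\varepsilon_n)/v(\varepsilon_n)\asymp\rho_n/\sqrt n.\qquad∎$$

### A.9 Proofs of Remarks 4.4 and 4.5

*Remark 4.4.* Choose $\delta$ so that the balls lie inside the compact set. Conditioning then changes the prior bounds only by constants. Without count responses, $F$ can be enlarged within $L^2(P_0)$ to dominate $f_\theta/f_0$ on the whole compact set. It follows that $g\le2NF$: use (A.1) where $NF\le1/2$, and $g\le1$ elsewhere. By (A.7) and Lemma A.6(c), the left side of (A.6) is $O_P(1)$. The rest of the proof is unchanged. ∎

*Remark 4.5.* Here $a_*=3/2$, $\kappa=2$ and $v\asymp\varepsilon^{7/2}$. The bound $\Pi(N\le\varepsilon)\le Cv$ needs only the integrability of $\det(H^\top H)^{-1/2}$. This holds for Gaussian matrices of size $3\times1$ or $3\times2$. So we still have $D_n=O_P(\varepsilon_n^{7/2})$.

Put $\varepsilon=\varepsilon_n$. Draw $w_1,t_2,t_1,\Psi_1,\Psi_2,\Lambda_1,\Lambda_2$ in turn, each uniformly subject to
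$$w_1\in[\tfrac13,\tfrac23],\qquad|t_2|\le c_0\sqrt\varepsilon,\qquad|w_1t_1+w_2t_2|\le c_0\varepsilon,$$
$$\Psi_1,\Psi_2\in[c_0\sqrt\varepsilon,2c_0\sqrt\varepsilon],\qquad|\Lambda_1|\le1,\qquad|w_1\Lambda_1\Psi_1+w_2\Lambda_2\Psi_2|\le c_0\varepsilon.$$
For small $c_0$, the resulting law $\nu''$ is supported on $\{N\le\varepsilon,\ I_0=\emptyset\}$. The $t$, $\Psi$ and $\Lambda$ variables range over volumes of orders $\varepsilon^{3/2}$, $\varepsilon$ and $\varepsilon^{3/2}$. By Lemma A.3, $\Pi\ge c\,\varepsilon^4\nu''$.

For every slope direction $z\in\mathbb R^3$, we have $\langle z,\Delta_1\rangle^2\ge c\varepsilon|z|^2$ with $\nu''$-probability at least $1/2$. The argument of Section A.7 gives $\|(0,z)\|_n^2\gtrsim_P\varepsilon_n^{3/2}|z|^2$ uniformly in $z$. By Lemma A.8(a), $\lambda_3\gtrsim_Pn^{1/4}$. ∎
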